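# Erasing Key-Sequence Watermarks with Quadratically Few Edits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distortion-free watermarks of Kuditipudi, Thickstun, Hashimoto and Liang draw the $j$-th token using the $j$-th element of a secret key sequence. We ask how many edits it takes to *erase* such a watermark, so that no prompt-agnostic test can find it however long the text is. For text of watermark potential $\alpha$, the natural guess is a fraction of order $\alpha$, the cost of resampling the tokens that the key chose. We show that, in the worst case over language models, the answer lies between $c\alpha^2$ and $C\alpha^2\log^2(1/\alpha)$. Below the first rate, a suitably tuned Levenshtein detector succeeds for every language model. Above the second, a single attack defeats every decoder and every agnostic detector. It sees neither the key nor the prompt, and for small $\alpha$ it keeps almost all of the key-chosen tokens. The attack comes from a general theorem: an i.i.d. sequence can be made asymptotically independent of an unseen correlated sequence at an edit rate bounded by their per-symbol $\chi^2$-information times logarithmic factors that do not involve the length.

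## 1 Introduction

A watermark is useful as evidence only if removing it takes real work. Kuditipudi et al. [16] measure this work in edits. Their provider generates text from a sequence of random numbers, and their detector, which does not know the prompt, aligns the published text with that sequence. The strength of the signal depends on the *watermark potential* $\alpha$, which is one minus the average probability of the generated tokens.

Defeating one test statistic does not remove a watermark, since a better statistic may still find it. We are interested in attacks with three properties:

1. **keyless**: the attack sees only the text;
2. **cheap**: it edits a small fraction of the tokens, and this fraction does not grow with the length;
3. **complete**: the joint law of the published text and the key is close in total variation to a product.

Suppose a model copies most of its output from the prompt and fills an order-$\alpha$ fraction of positions at random. Only these positions carry the watermark, and the attack cannot tell which they are. A cheap attack therefore leaves most of them in the text, in their original order. One might expect their evidence to accumulate in a long text.

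It need not. We prove that the critical edit rate satisfies
$$c\,\alpha^2\;\le\;\varepsilon^*(\alpha)\;\le\;C\,\alpha^2\log^2(1/\alpha).$$
For comparison, the insertion and deletion guarantee of [16, Section 2.4.1] is nonvacuous only at rates $O(\alpha^3/\log k)$, where $k$ is the detector's block size.

Our attack has two components. The method `warp` inserts and deletes tokens along a random path that is unpredictable at every scale. This concentrates the dependence on the key into a few features of the text. The method `scrub` then makes the text independent of those features using a few substitutions. We treat each edited block as a letter of a larger alphabet and repeat. The costs of the rounds form a convergent series.

Both components are needed. In the example above, keyless substitutions alone must change about half the tokens. Insertions and deletions made without reading the text remain detectable even at rate $1/20$. Both statements hold for every $\alpha>0$.

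Section 2 gives the attack and the detection guarantee. Section 3 shows that the quadratic loss comes from how the key is used: an inefficient distortion-free watermark tolerates a rate nearly linear in $\alpha$. The paper is theoretical and reports no experiments.

### 1.1 Related work

Following Christ and Gunn [7], several works construct cryptographically undetectable watermarks that tolerate edits [6, 12, 20]. For example, Christ et al. [6] tolerate a rate of order the seventh power of the per-token entropy, up to logarithms. Undetectability is a different requirement from the exact single-query distortion-freeness we study. Li et al. [18] find detection boundaries in a mixture model of edits, in which there is no unknown alignment.

Existing impossibility results use oracles or large edit rates. Zhang et al. [22] remove watermarks given quality and perturbation oracles. Francati et al. [10] identify the substitution limit $1-1/q$ over $q$ symbols. Dehmel and Li [8] rule out binary multi-bit public-key pseudorandom codes above deletion rate $0.208$. A recent preprint [9] studies black-box limits for pseudorandom codes through an input-independent multiscale edit channel and, like our Lemma 1, bounds sums of squared alignment probabilities. We know of no earlier erasure theorem at a length-independent rate $o(\alpha)$.

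The closest work in technique concerns hidden paths. Our warp descends from the unpredictable paths of Benjamini, Pemantle and Peres [2] and Häggström and Mossel [13], and we analyze it by local nondeterminism in the sense of Berman [3]. Arias-Castro et al. [1] used such paths to hide a signal in a planar lattice. That approach cannot hide a signal of *fixed* strength: by [1] and Chatterjee and Zeitouni [5], a path of length $m$ is detectable once its signal is much larger than $(\log m)^{-1/2}$. Our Lemma 4(b) adapts the quadratic statistic of [5] to show the same obstruction for watermarks. Our main contribution is the alternation with `scrub` that overcomes it. This uses Marton's transportation inequality [19] and the singular values of conditional expectation, known as principal inertia components [4].

## 2 Methodology and theoretical analysis

Let $\mathcal V$ be a vocabulary of $N\ge2$ tokens and $p$ an autoregressive language model, with the prompt absorbed into $p$. We use the protocol of [16]:

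0. The provider and the detector share a random key $\xi$.
1. The provider uses $\xi$ to generate $Y\in\mathcal V^m$ from $p$.
2. The user applies a randomized map to $Y$ alone and publishes $\widetilde Y\in\mathcal V^m$.
3. The detector, which does not know $p$, flags the text with probability $h(\widetilde Y,\xi)$.

The detector has *level* $\beta$ if $\mathbb E\,h(y,\xi)\le\beta$ for every fixed text $y$. Its *power* is $\mathbb E\,h(\widetilde Y,\xi)$. The distance $d_{\rm edit}$ counts insertions and deletions, so a substitution costs two. The watermark potential is
$$\alpha(y):=1-\frac1m\sum_{j=1}^m p(y_j\mid y_{<j}).$$
Logarithms are natural unless marked, and $c,C,C_1,C_2$ are positive universal constants.

### 2.1 Protocol details

**Definition 1** (position-keyed watermark). A *position-keyed watermark* consists of a random key $\xi$, with any distribution, and functions $\Gamma_1,\dots,\Gamma_m$ such that, for every $p$, the text defined by
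$$Y_j=\Gamma_j\big(\xi,\;p(\cdot\mid Y_{<j})\big)$$
has law $p$.

This covers every distortion-free decoder in the framework of [16] with key length $n\ge m$, including inverse transform sampling (ITS) and exponential minimum sampling (EXP). We count the provider's private randomness, such as the offset in `shift-generate`, as part of $\xi$, which only helps the detector. The definition also covers embedding a codeword one bit per token as in [7], provided the codeword is masked by a uniform pad. It does not cover hashing earlier tokens, as in [15].

**Definition 2** (critical edit rate). Let $\varepsilon^*(\alpha)$ be the supremum of those $\varepsilon$ for which there are position-keyed watermarks and detectors, one for each $m$, with level tending to zero and power tending to one. The convergence must be uniform over models whose outputs all have potential at least $\alpha$, and over users with $d_{\rm edit}(Y,\widetilde Y)\le\varepsilon m$.

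**Theorem 1.** *For every $N\ge2$ and $0<\alpha\le1/5$,*
$$c\alpha^2\le\varepsilon^*(\alpha)\le C\alpha^2\log^2(1/\alpha).$$
*Moreover, one user, depending only on $\alpha$ and $m$ and making at most $C\alpha^2\log^2(1/\alpha)\,m$ edits, has the following property. For every position-keyed watermark and every detector of level $\beta$, there is a model of potential at least $\alpha$ on which the power is at most $\beta+o(1)$ as $m\to\infty$.*

The hard models are simple.

**Example 1** (filling in blanks). Name two tokens $+1$ and $-1$. Given a template $x\in\{+1,-1,*\}^m$, the model $p_x$ copies the signs and fills each blank $*$ with a fair coin. Every output has potential equal to half the fraction of blanks.

For any position-keyed watermark, put $Z_j:=\Gamma_j(\xi,\mathrm{Unif}\{\pm1\})$. Distortion-freeness for the all-blank template shows that $Z$ is uniform on $\{\pm1\}^m$. For a general template, $Y_j=Z_j$ at blanks and $Y_j=x_j$ elsewhere.

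Now draw the entries of $x$ independently of each other and of $\xi$, each blank with probability $\rho$ and otherwise a uniform sign. Then the pairs $(Y_j,Z_j)$ are i.i.d. pairs of uniform signs with correlation $\rho$, and $Y$ is independent of $\xi$ given $Z$. This law of $(Y,Z)$ is the same for every watermark.

### 2.2 Terminology: measuring dependence on the key

Let $Y$ take finitely many values and let $Z$ be arbitrary. Write $L^2_0$ for square-integrable functions of mean zero.

**Definition 3.** Let $s_1\ge s_2\ge\cdots$ be the singular values of the finite-rank operator $A:L_0^2(Z)\to L_0^2(Y)$ given by $Ag=\mathbb E[g(Z)\mid Y]$. For $1\le r\le2$, define
$$\kappa_r(Y;Z):=\sum_k s_k^r=\|A\|_r^r,$$
where $\|\cdot\|_r$ is the Schatten norm.

We use two standard facts. First, $\kappa_2(Y;Z)$ is the $\chi^2$-divergence of the joint law from the product of its marginals, so their total variation distance is at most $\frac12\sqrt{\kappa_2}$. Second, if $Y'$ is produced from $Y$ alone, then the operator of $(Y',Z)$ is $QA$, where $Qf=\mathbb E[f(Y)\mid Y']$ is a contraction.

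**Theorem 2** (erasure). *Let $(Y_j,Z_j)_{j\le m}$ be i.i.d. pairs, where $Y_j$ takes at most $N$ values. Suppose $\kappa_2(Y_1;Z_1)\le\kappa$ for some $0<\kappa\le1/2$, and put*
$$\Lambda:=\log(N/\kappa),\qquad \varepsilon:=C\kappa\,\Lambda\log(1/\kappa).$$
*For all large $m$ there is a randomized map $Y\mapsto\widetilde Y$, which does not observe $Z$, such that $\widetilde Y$ has the same law as $Y$ and*
$$\mathbb P\big(d_{\rm edit}(Y,\widetilde Y)>\varepsilon m\big)=o(1),\qquad \kappa_2(\widetilde Y;Z)\le4m^{-1/(24\Lambda)}.$$

Theorem 2 applies beyond Example 1. If the next-token distributions are drawn i.i.d. from any prior, it applies to every decoder with an i.i.d. key sequence, taking $Z_j=\xi_j$.

*Proof of Theorem 1.* The lower bound is Lemma 5 below, with $n=m$.

For the upper bound, take Example 1 with $\rho=3\alpha$, so that $\kappa_2(Y_1;Z_1)=9\alpha^2\le1/2$. The user runs the map of Theorem 2 with $N=2$, but publishes $Y$ unchanged if the result exceeds the budget. The output of that map is independent of $\xi$ given $Z$, so its joint law with $\xi$ is within $o(1)$ of a product. Hence the power, averaged over templates, is at most $\beta+o(1)$.

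With probability $1-o(1)$ the template has at least $2\alpha m$ blanks. Some such template therefore has power at most $\beta+o(1)$. ∎

In this proof the set of blanks is independent of $Y$. The user thus removes only an $O(\varepsilon)$ fraction of the key-chosen tokens, on average.

### 2.3 Concentrating the dependence via warping

We describe both components for a string of $B\ge2$ i.i.d. *letters* with law $\lambda$ on a finite alphabet. No bound will depend on the size of this alphabet.

A *matching* is a strictly increasing partial map $\sigma$ from $[B]$ to $[B]$. Given a random matching, let $M_d$ be the matrix indexed by $d$-element subsets of $[B]$ with entries
$$M_d(S',S):=\mathbb P\big(S\subseteq\operatorname{dom}\sigma,\ \sigma(S)=S'\big).$$
We defer the proof of the next lemma to Appendix A.

**Lemma 1.** *For every $B\ge2$ and $\theta>0$ there is a random matching with $\mathbb E\,|\operatorname{dom}\sigma|\ge(1-\theta)B$ and*
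$$\|M_d\|_2^2\le\left(\frac{C_1\log B}{\theta}\right)^d\qquad\text{for all }d\ge1.$$

The method `warp` draws this matching independently of the text. It moves letter $t$ to position $\sigma(t)$, deletes unmatched letters, and fills empty positions with fresh samples from $\lambda$. One warp controls $\kappa_2$. Two warps also control $\kappa_r$ for $r<2$, which will let us approximate the dependence by a few features.

**Lemma 2.** *Let $(Y_t,Z_t)_{t\le B}$ be i.i.d. with $\kappa_r(Y_1;Z_1)\le v$, where $1\le r\le2$ and $v>0$. Let $Y''$ result from two independent warps with $\theta=2C_1v\log B$. Then $Y''$ has the law of $Y$, and*
$$\mathbb E\,d_{\rm edit}(Y,Y'')\le4\theta B,\qquad\kappa_r(Y'';Z)\le1.$$

*Proof.* Let $Y'$ be the result of one warp, which costs at most $2\theta B$ edits in expectation. Given $\sigma$, it has law $\lambda^B$, so it is independent of $\sigma$.

Put $H=L_0^2(\lambda)$. Products $\prod_{t\in S}f_t(Y_t)$ with $f_t\in H$ give the orthogonal decomposition
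$$L_0^2(\lambda^B)=\bigoplus_{d\ge1}\ell^2\Big(\tbinom{[B]}{d}\Big)\otimes H^{\otimes d},$$
with tensor factors listed in increasing order of $t$. Functions of $Z$ decompose likewise. If $A$ is the operator of one pair, the operator of $(Y,Z)$ is $\bigoplus_d I\otimes A^{\otimes d}$.

Given $(Y',\sigma)$, the expectation of such a product is $\prod_{t\in S}f_t(Y'_{\sigma(t)})$ if $S\subseteq\operatorname{dom}\sigma$, and zero otherwise. Since $\sigma$ preserves order, one warp acts as $\bigoplus_dM_d\otimes I$. The operator of $(Y'',Z)$ is therefore $\bigoplus_dM_d^2\otimes A^{\otimes d}$.

The row and column sums of $M_d$ are at most one, so its operator norm is at most one. Thus $\|M_d^2\|_r^r\le\|M_d^2\|_1\le\|M_d\|_2^2$, and
$$\kappa_r(Y'';Z)\le\sum_{d\ge1}\|M_d\|_2^2\,v^d\le\sum_{d\ge1}2^{-d}=1.\qquad∎$$

### 2.4 Removing the dependence via scrubbing

Marton's inequality [19] states that any distribution $\mu$ on strings of length $B$ can be coupled with $\lambda^B$ so that the expected Hamming distance is at most $\sqrt{B\,\mathrm{KL}(\mu\|\lambda^B)/2}$. The method `scrub`, defined in the next proof, uses it to forget the leading singular functions.

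**Lemma 3.** *Let $Y\sim\lambda^B$, let $1\le r<q\le2$, and let $Z$ be any random variable with $\kappa_r(Y;Z)\le1$. There is a randomized map $Y\mapsto Y'$ with $Y'\sim\lambda^B$ and*
$$\mathbb E\,d_{\rm edit}(Y,Y')\le CB^{4/5},\qquad\kappa_q(Y';Z)\le4B^{-(q-r)/4}.$$

*Proof.* Write the operator of $(Y,Z)$ as $A=\sum_ks_kf_k\otimes g_k$, with the $f_k$ orthonormal in $L_0^2(Y)$ and the $g_k$ orthonormal in $L_0^2(Z)$. Put $R=\lceil\sqrt B\rceil$, and take terms beyond the rank to be zero.

For $k\le R$, let $F_k$ be the integer nearest to $R^2f_k(Y)$, and let $F=(F_1,\dots,F_R)$. An integer variable $X$ has entropy at most $\log(C(1+\mathbb E|X|))$, by comparison with a two-sided geometric law. Hence $F$ has entropy $O(R\log R)$.

For each value $a$ of $F$, couple the law of $Y$ given $F=a$ with $\lambda^B$ by Marton's inequality. Draw $Y'$ from this coupling given $Y$. Then $Y'\sim\lambda^B$, and $Y'$ is independent of $F$. The relative entropy for the value $a$ is $\log(1/\mathbb P(F=a))$. By Jensen's inequality, the expected number of substitutions is $O(\sqrt{BR\log R})=O(B^{4/5})$.

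Let $Qf=\mathbb E[f(Y)\mid Y']$. For $k\le R$, the function $QF_k$ is constant and $|f_k-F_k/R^2|\le1/(2R^2)$. Since $Qf_k$ has mean zero, its $L^2$ norm is at most $1/(2R^2)$. As every $s_k\le1$, the first $R$ terms of $QA$ have Schatten $q$-norm at most $1/R$.

For the remaining terms, $s_{R+1}^r\le1/R$ gives
$$\sum_{k>R}s_k^q\le s_{R+1}^{q-r}\le R^{-(q-r)/2}.$$
Since $Q$ is a contraction,
$$\|QA\|_q\le R^{-1}+R^{-(q-r)/(2q)}\le2R^{-(q-r)/(2q)}.$$
Raising to the power $q$ proves the claim. ∎

### 2.5 Erasure at every length

A *round* consists of `warp`, `warp` and `scrub`. By Lemmas 2 and 3, a round applied to $B$ i.i.d. pairs with $\kappa_r\le v$ preserves the law of the text and achieves
$$\text{expected edits per letter}\le C\big(v\log B+B^{-1/5}\big),\qquad \kappa_q\le4B^{-(q-r)/4}. \tag{1}$$
The second bound is for the *whole block*. The cost grows logarithmically in $B$, while the remaining dependence falls polynomially. For suitable $B$, an edited block therefore depends less on the key than a single letter did before.

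**Algorithm 1: Watermark erasure (`erase`)**

> **Input:** text $Y$
> **Params:** group sizes $B_1,\dots,B_K$; exponents $r_0<\dots<r_K<2$
> 1. Regard each token as a letter.
> 2. For $k=1,\dots,K$, split the letters into consecutive groups of $B_k$. Apply an independent round to each group with $(r,q)=(r_{k-1},r_k)$. Regard each edited group as one letter.
> 3. Apply one round to the entire sequence of letters with $(r,q)=(r_K,2)$, and return the result.

Each round uses up part of the gap between $r$ and $2$. As in a Nash–Moser iteration, the dependence falls quickly enough to compensate. We choose the parameters and prove Theorem 2 in Appendix B.

#### 2.5.1 Both components are needed

Call a user *blind* if it chooses a matching independently of the text and fills the empty positions with fresh uniform signs. We defer the proof of Lemma 4 to Appendix C.

**Lemma 4.** *Consider Example 1 with a random template, and fix $\rho,\beta,\eta>0$. For all large $m$, each of the following classes of users admits a detector of level $\beta$ and power at least $1-\beta$:*

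*(a) users whose output differs from $Y$ in at most $(1/2-\eta)m$ positions;*

*(b) blind users who make at most $m/40$ deletions and as many insertions.*

### 2.6 Detection below the critical rate

We now show that the Levenshtein statistic of [16] is nearly optimal when its gap penalty is of order $1/\alpha$. Let the key consist of $n\ge m$ i.i.d. elements. For ITS, an element is a pair $(u,\pi)$ of a uniform number in $[0,1]$ and a uniform ranking $\pi:\mathcal V\to[N]$. For EXP, it is a uniform vector $u\in[0,1]^{\mathcal V}$. Define the respective scores
$$\psi\big(y,(u,\pi)\big):=\Big(u-\frac12\Big)\Big(\frac{\pi(y)-1}{N-1}-\frac12\Big),\qquad \psi(y,u):=\frac12\Big(u_y-\frac12\Big).$$
The first is the score analyzed in [16]. The second is a bounded replacement for their logarithmic score.

The simple Levenshtein cost with base cost $-\psi$ is
$$d_\gamma(y,\xi_{1:m})=\min_\sigma\Big\{2\gamma\big(m-|\operatorname{dom}\sigma|\big)-\sum_{j\in\operatorname{dom}\sigma}\psi(y_{\sigma(j)},\xi_j)\Big\},$$
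where $\sigma$ ranges over matchings of $[m]$. Let $\phi(y,\xi)$ be its minimum over the $n$ cyclic shifts of the key.

**Lemma 5.** *Use ITS or EXP, set $\gamma=C/\alpha$ for a suitable $C$, and flag a text when $\phi\le-m\alpha/24$. This detector has level at most $n(m+1)e^{-m\alpha^2/288}$. For every language model, conditionally on any output $Y$ with $\alpha(Y)\ge\alpha$, with probability at least $1-e^{-m\alpha^2/288}$ it flags every $\widetilde y\in\mathcal V^m$ with $d_{\rm edit}(Y,\widetilde y)\le c\alpha^2m$.*

We defer the proof to Appendix D. The guarantee holds for all nearby texts at once, so it applies even to a user who knows the key. For the best position-keyed watermark, key secrecy thus changes the worst-case tolerable edit rate by at most a factor $O(\log^2(1/\alpha))$.

## 3 Discussion

We have determined the critical edit rate of position-keyed watermarks up to a factor $O(\log^2(1/\alpha))$. No change of decoder, key length or test statistic can improve on ITS with the Levenshtein detector by more than this factor in the worst case.

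### 3.1 Trade-offs among watermarks

Being distortion-free and agnostic does not itself force a quadratic rate. To see this, apply EXP once to the whole response. This is a random-coding argument in the spirit of coding for defective memory [17] and sequence-level watermarking [14], and we include it for comparison.

**Lemma 6.** *There is a distortion-free watermark with an agnostic detector that tolerates edit rate $c\alpha/\log(N/\alpha)$ on all models of potential at least $\alpha$, with errors exponentially small in $m$.*

*Proof.* The key consists of independent standard exponentials $E_y$ for $y\in\mathcal V^m$. Output $Y=\arg\min_yE_y/p(y)$. Then $Y\sim p$, and $E_Y/p(Y)$ is a standard exponential given $Y$ [16, Appendix C].

Flag a text if some $y$ within edit distance $\varepsilon m$ of it has $E_y\le e^{-m\alpha/2}$. Since $p(Y)\le e^{-m\alpha(Y)}$, the probability of a miss is at most $\exp(-e^{m\alpha/2})$.

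With $g=\lfloor\varepsilon m/2\rfloor$, the edit ball contains at most $\binom mg^2N^g\le(2eN/\varepsilon)^{\varepsilon m}$ strings of length $m$. At the stated rate this is at most $e^{m\alpha/4}$, so the level is at most $e^{-m\alpha/4}$. ∎

For a fixed vocabulary, the price of position keying is therefore a factor $1/\alpha$ in robustness, up to logarithms. A provider who wants to avoid this price must let the decoder use more than the key, the position and the current next-token distribution.

### 3.2 Limitations and open questions

Our attack is information-theoretic. We do not give an efficient implementation of `scrub`, and our block sizes are far beyond practical text lengths. The upper bound is informative only for small $\alpha$. Theorem 2 also requires i.i.d. pairs, so it does not show that any particular deployed model is vulnerable.

Three questions remain open: the correct power of $\log(1/\alpha)$, whether an efficient attack achieves the same rate, and which language models with memory admit erasure.

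## A Proof of Lemma 1

Let $L=1+\lceil\log_2B\rceil$. A *dyadic interval* is a subset of $[2^{L-1}]$ of the form $\{a2^b+1,\dots,(a+1)2^b\}$, for integers $a,b\ge0$. Each point lies in exactly $L$ of them. Every interval $J\subseteq[B]$ contains a dyadic interval $J^\circ$ with $|J^\circ|\ge|J|/4$.

Attach independent standard Gaussians $\zeta_I$ to the dyadic intervals, and let $U\sim\mathrm{Unif}[0,1)$ be independent of them. Define
$$G_t:=\frac{\theta}{\sqrt L}\sum_{I\ni t}\zeta_I,\qquad W_t:=\sum_{s\le t}G_s,\qquad x_t:=\lfloor W_t+U\rfloor,\qquad w_t:=t+x_t,$$
with $W_0=x_0=w_0=0$. Set $\sigma(t)=w_t$ when $\max_{0\le s<t}w_s<w_t\le B$, and leave $t$ unmatched otherwise. This is a matching.

### A.1 The number of edits

Consider a position $i\in[B]$ outside the range of $\sigma$. Either $w$ jumps strictly over $i$ when it first reaches $[i,\infty)$, or $i>w_B$. Step $t$ jumps over at most $(x_t-x_{t-1})_+$ positions. At most $\sum_t(x_{t-1}-x_t)_+$ positions of $[B]$ exceed $w_B$. Hence
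$$B-|\operatorname{dom}\sigma|\le\sum_t|x_t-x_{t-1}|.$$
Averaging $|x_t-x_{t-1}|$ over $U$ gives $|G_t|$. Since $G_t\sim N(0,\theta^2)$, the right side has expectation at most $\theta B$.

### A.2 Unpredictability

Fix $S=\{t_1<\dots<t_d\}$ and put $t_0=0$. Define
$$J_i:=\{t_{i-1}+1,\dots,t_i\},\qquad \Delta_i:=|J_i|,\qquad D_i:=W_{t_i}-W_{t_{i-1}}.$$
Rank the intervals $J_i$ by length, longer ones higher, breaking ties by index. Let $V_i$ be the conditional variance of $D_i$ given the increments of all higher-ranked intervals.

Given $U$, the event $\sigma(S)=S'$ confines $(W_{t_i})_{i\le d}$ to a unit cube. Passing to increments preserves volume. Bounding the Gaussian density by its maximum therefore gives
$$\sum_{S'}M_d(S',S)^2\le\max_{S'}M_d(S',S)\le\prod_{i=1}^d(2\pi V_i)^{-1/2}. \tag{2}$$

Form the *Cartesian tree* of the intervals. Its root is the highest-ranked interval, and its two subtrees are built recursively from the intervals to the left and right of the root. Let $P_i$ be the length of the parent of $J_i$, with $P_i=B$ at the root. The nearest higher-ranked interval on either side of $J_i$, if there is one, is an ancestor of $J_i$. It thus has length at least $P_i$.

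**Observation 1.** *With $k_i:=1+\lfloor\log_2(P_i/\Delta_i)\rfloor$, we have $V_i\ge c\,\theta^2\Delta_i^2k_i/L$.*

*Proof.* Write $k=k_i$. Let $I_1=J_i^\circ\subset I_2\subset\dots\subset I_k$ be successive dyadic ancestors. They exist because $|I_k|\le2^{k-1}\Delta_i\le P_i\le B$.

Since $I_k$ meets $J_i$ and has length at most $P_i$, the only higher-ranked intervals it can meet are the nearest one on each side. For each of these at most two intervals $J$, put
$$c_J:=\frac1{|J^\circ|}\sum_{\ell=1}^k|I_\ell\cap J|\le\frac{2P_i}{|J|/4}\le8.$$
Now define
$$X:=\sum_{\ell=1}^k\zeta_{I_\ell}-\sum_Jc_J\zeta_{J^\circ}.$$
We have $\operatorname{Cov}(D_j,\zeta_I)=\theta|I\cap J_j|/\sqrt L$. So $X$ is uncorrelated with every higher-ranked $D_j$, while
$$\operatorname{Cov}(D_i,X)\ge\frac{\theta k\Delta_i}{4\sqrt L}.$$
The Gaussians appearing in $X$ are distinct, so $\operatorname{Var}X\le k+128\le129k$. Applying Cauchy–Schwarz to $X$ and the residual of $D_i$ gives $V_i\ge\operatorname{Cov}(D_i,X)^2/\operatorname{Var}X$, which proves the claim. ∎

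We now sum (2) over $S$, which is determined by $(\Delta_1,\dots,\Delta_d)$. There are at most $4^d$ binary trees with $d$ nodes, and the shape of the Cartesian tree determines the parent of each index. For a fixed shape, sum out the lengths from the leaves upward, keeping only the constraints $\Delta_i\le P_i$. For every $P\le B$, grouping terms dyadically gives
$$\sum_{\Delta=1}^{P}\frac1{\Delta\sqrt{1+\lfloor\log_2(P/\Delta)\rfloor}}\le\sum_{k=1}^L\frac2{\sqrt k}\le4\sqrt L.$$
Consequently,
$$\|M_d\|_2^2\le4^d\Big(\frac{C\sqrt L}{\theta}\Big)^d\big(4\sqrt L\big)^d\le\Big(\frac{C_1\log B}{\theta}\Big)^d.\qquad∎$$

## B Proof of Theorem 2

**Parameters.** Put $\delta=1/\Lambda<1$ and $r_0=2-\delta$. There are at most $N$ nonzero singular values, so Hölder's inequality gives
$$\kappa_{r_0}(Y_1;Z_1)\le N^{\delta/2}\kappa^{1-\delta/2}=\sqrt e\,\kappa.$$
For $k\ge1$ define
$$r_k:=r_{k-1}+\delta2^{-k-1},\qquad b_k:=8\cdot4^k\Lambda\log(1/\kappa),\qquad B_k:=\lceil e^{b_k}\rceil.$$
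For $k\ge0$ put $v_k:=4\kappa^{2^k}$ and $m_k:=B_1\cdots B_k$, with $m_0=1$. Note that $r_k<2-\delta/2$, and that $\log m_k\le3b_k$ for $k\ge1$.

Let $K$ be the largest index with $m_K\le\sqrt m$, and let $B=\lfloor m/m_K\rfloor$. Then $K\to\infty$ as $m\to\infty$, and $K\le\log_2m$. For large $m$ we also have
$$B\ge m^{1/3},\qquad \log B\le2\log m_{K+1}\le6b_{K+1}.$$
Run Algorithm 1 on the first $Bm_K$ tokens. Replace the remaining tokens, of which there are fewer than $\sqrt m$, by fresh samples. Every step preserves the law of the text.

**Dependence.** After round $k$, pair each letter with the $m_k$ coordinates of $Z$ in the same positions. These pairs are i.i.d., because disjoint groups are processed identically and independently.

We claim that each pair has $\kappa_{r_k}\le v_k$. This holds for $k=0$. If it holds for $k-1$, then round $k$ may use $v=v_{k-1}$, and (1) gives
$$\kappa_{r_k}\le4\exp\big(-b_k\delta2^{-k-3}\big)=4\kappa^{2^k}=v_k.$$
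The final round uses $v=v_K$ and has $q-r\ge\delta/2$. It therefore gives
$$\kappa_2\le4B^{-\delta/8}\le4m^{-1/(24\Lambda)}.$$
The fresh tokens and the leftover coordinates of $Z$ are independent of each other and of the processed part. Appending them does not change $\kappa_2$.

**Edits.** In round $k$, an edit of one letter costs at most $m_{k-1}$ token edits. The rate in (1) thus also bounds the expected edits per token. Since $\log B_k\le2b_k$ and $B_k^{-1/5}\le v_{k-1}$, this rate is at most $e_k:=Cv_{k-1}b_k$. Using $\kappa\le1/2$,
$$\sum_{k\ge1}e_k=32C\Lambda\log(1/\kappa)\sum_{k\ge1}4^k\kappa^{2^{k-1}}=O\big(\kappa\Lambda\log(1/\kappa)\big).$$

The cost of round $k\le K$ is a sum of at most $m/m_k$ independent variables in $[0,2m_k]$. Its variance is at most $4mm_k\le4m^{3/2}$. The total cost of these $K$ rounds therefore has standard deviation at most $2Km^{3/4}=o(m)$.

The final round has expected rate $O(e_{K+1}+m^{-1/15})=o(1)$, and the leftover tokens cost $o(m)$. By Chebyshev's and Markov's inequalities, the total cost is at most $2m\sum_ke_k$ with probability $1-o(1)$. The triangle inequality for $d_{\rm edit}$ completes the proof. ∎

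## C Proof of Lemma 4

**(a)** Given $(Y,\widetilde Y)$, the $Z_j$ are independent with means $\rho Y_j$. Thus $\sum_j\widetilde Y_jZ_j$ has conditional mean at least $2\eta\rho m$. For a fixed text it has mean zero. Threshold at $\eta\rho m$ and apply Hoeffding's inequality.

**(b)** Fix a large integer $K$. For $k=2,\dots,K+1$, let $\mathcal P_k$ be the set of pairs $t<t'$ in $[m]$ with $2^k\le t'-t<2^{k+1}$. Define
$$U_k:=|\mathcal P_k|^{-1/2}\sum_{\mathcal P_k}Z_tZ_{t'},\qquad V_k:=|\mathcal P_k|^{-1/2}\sum_{\mathcal P_k}\widetilde Y_t\widetilde Y_{t'},\qquad T:=\sum_kU_kV_k.$$
Flag the text if $T>\|V\|_2/\sqrt\beta$. The $U_k$ are centered and orthonormal, so this test has level $\beta$ by Chebyshev's inequality.

For the power, condition on the user's matching $\sigma$, which leaves $g\le m/40$ positions unmatched on each side. The $V_k$ are then also centered and orthonormal. Moreover, $\mathbb E\,U_kV_k$ equals $\rho^2$ times the fraction of $\mathcal P_k$ that $\sigma$ maps into $\mathcal P_k$.

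Take any of the $2^{k-1}$ integers $b\in[\frac54 2^k,\frac74 2^k)$. At least $m-b-2g$ pairs $(t,t+b)$ have both ends matched. Each unmatched position, on either side, lies inside at most $b$ of these pairs or their images. Hence, summing over these pairs,
$$\sum_t|\sigma(t+b)-\sigma(t)-b|\le2gb.$$
At most $14g$ terms exceed $2^k/4$. For large $m$, at least $m-b-16g\ge m/2$ of the pairs are therefore mapped into $\mathcal P_k$. Since $|\mathcal P_k|\le2^km$, we obtain $\mathbb E\,T\ge\rho^2K/4$.

The summands of the $U_k$ and $V_k$ have a dependency graph of degree $O_K(1)$. So the joint fourth cumulants of these variables are $O_K(1/m)$, uniformly in $\sigma$. Let $\Sigma_{k\ell}=\mathbb E\,U_kV_\ell$, a matrix of operator norm at most one. Expanding in cumulants gives
$$\operatorname{Var}T=K+\operatorname{tr}(\Sigma^2)+o(1)\le2K+o(1).$$
Also $\mathbb E\|V\|_2^2=K$. Thus $T\ge\rho^2K/8>\|V\|_2/\sqrt\beta$ except with probability $O(1/(\beta\rho^4K))$. Choosing $K$ large enough proves the claim. ∎

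## D Proof of Lemma 5

Both scores satisfy $|\psi|\le1/4$ and $\mathbb E\,\psi(y,\xi_j)=0$ for each fixed token $y$.

### D.1 Level

Fix a text $y$ and a shift of the key. Let $T_g$ be the largest total score of a matching with $g$ unmatched positions on each side. The following bound has the order familiar from last-passage percolation in thin rectangles [11]. Here it must hold for every text, including repetitive ones.

**Observation 2.** $\mathbb E\,T_g\le C_2\sqrt{gm}$.

*Proof.* The case $g=0$ is immediate. Otherwise, on its domain a matching has the form $\sigma(j)=j+a(j)-b(j)$, where $a$ and $b$ count the skipped positions on the two sides. These extend to nondecreasing functions $[m]\to\{0,\dots,g\}$. Extend $y$ arbitrarily to all integer indices, and for each such pair of functions set
$$X_{a,b}:=\sum_{j=1}^m\psi\big(y_{j+a(j)-b(j)},\xi_j\big).$$
Then $T_g\le\max_{a,b}X_{a,b}+g/4$.

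Let the squared distance between $(a,b)$ and $(a',b')$ be the number of indices at which they differ. The $\xi_j$ are independent, so the centered process $X$ has sub-Gaussian increments in this metric.

The function $a$ is determined by the times $t_1\le\dots\le t_g$ at which it first reaches $1,\dots,g$, with $t_i=m+1$ if it never reaches $i$. Two such functions differ in at most $\sum_i|t_i-t_i'|$ places. Given $u>0$, put $\ell=u^2/(2g)$ and group pairs $(a,b)$ by the values $\lfloor(t_i-1)/\ell\rfloor$ for both functions. Each group has diameter at most $u$. Hence the covering number satisfies
$$\mathcal N(u)\le\binom{\lfloor m/\ell\rfloor+g}{g}^2\le\big(e(1+2m/u^2)\big)^{2g}.$$
Dudley's inequality [21, Theorem 8.1.3] now gives
$$\mathbb E\max_{a,b}X_{a,b}\le C\int_0^{\sqrt m}\sqrt{\log\mathcal N(u)}\,du=O(\sqrt{gm}).$$
Since $g\le\sqrt{gm}$, the claim follows. ∎

Set $\gamma=6C_2^2/\alpha$. For every $g$,
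$$\mathbb E\,T_g-2\gamma g\le\frac{C_2^2m}{8\gamma}=\frac{m\alpha}{48}.$$
Changing one key element changes $T_g$ by at most $1/2$. McDiarmid's inequality therefore gives
$$\mathbb P\big(T_g-2\gamma g\ge m\alpha/24\big)\le e^{-m\alpha^2/288}.$$
A union bound over the $m+1$ values of $g$ and the $n$ shifts proves the level.

### D.2 Power

Index the key from the offset used in generation. Given $Y$, the elements $\xi_1,\dots,\xi_m$ are independent, because the event $Y=y$ constrains each one separately. Write $p_j=p(Y_j\mid Y_{<j})$.

For ITS, the covariance identity of [16, Appendix B] states that
$$\mathbb E[\psi(Y_j,\xi_j)\mid Y]=\frac{N+1}{12(N-1)}(1-p_j).$$
For EXP, the variable $-\log(\xi_{j,Y_j})/p_j$ is conditionally a standard exponential [16, Appendix C]. Hence
$$\mathbb E[\psi(Y_j,\xi_j)\mid Y]=\frac12\Big(\frac1{1+p_j}-\frac12\Big)\ge\frac{1-p_j}{8}.$$
In both cases the total conditional mean is at least $m\alpha/12$. By Hoeffding's inequality, $\sum_j\psi(Y_j,\xi_j)\ge m\alpha/16$ except with conditional probability $e^{-m\alpha^2/288}$.

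On this event, suppose $d_{\rm edit}(Y,\widetilde y)\le\varepsilon m$. A longest common subsequence gives a matching with $g\le\varepsilon m/2$ unmatched positions on each side. Therefore
$$-\phi(\widetilde y,\xi)\ge\frac{m\alpha}{16}-\frac g4-2\gamma g\ge\frac{m\alpha}{16}-\varepsilon m\Big(\gamma+\frac18\Big).$$
This is at least $m\alpha/24$ when $\varepsilon\le c\alpha^2$ for a small enough constant $c$. ∎
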